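\documentclass[aps,pre,onecolumn,longbibliography]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bT}{\mathbb T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A freezing transition in the collision statistics of a tagged
particle in a dilute hard-sphere gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A particle in a dilute gas can avoid collisions by moving slowly. We
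determine the effect of this on its collision count \(\cN(t)\), for
identical hard spheres in equilibrium and with the Boltzmann--Grad limit
taken before the long-time limit. In every dimension \(d\geq3\), we prove
that the generating function \(\bE z^{\cN(t)}\) has a phase transition at
\(z_c=(d-2)/(8d)\). Below \(z_c\), its exponential decay rate is independent
of \(z\), and its power-law prefactor has an explicit exponent that varies
with \(z\). At \(z_c\) there is a logarithmic correction. Above \(z_c\), the
decay rate has an essential singularity of
Berezinskii--Kosterlitz--Thouless type. For \(d\geq3\) we also obtain a large
deviation principle and the exact asymptotic probability of any fixed number
of collisions. These results disprove the Poisson law predicted for windows
with few collisions, and they show that no irreducible model with finitely
many latent states has the same scaled cumulant generating function. For hard
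disks, the essential singularity lies at \(z=0\).
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}

The collision rate of a particle in a gas increases with its speed. A
collision that leaves the particle almost at rest therefore tends to be
followed by a long flight. Because of this dependence, the number \(\cN(t)\)
of collisions of a tagged particle up to time \(t\) is not a Poisson
variable, even at vanishing density. We ask what its law is at long times.
The law is encoded in \(\bE z^{\cN(t)}\), whose exponential rate is the scaled
cumulant generating function
\[
 \alpha(s)=\lim_{t\to\infty}t^{-1}\log\bE e^{s\cN(t)},\qquad z=e^s.
\]
Values \(z<1\) favor trajectories with few collisions.

Visco, van Wijland and Trizac \cite{Visco2008,Visco2008b} posed this problem
for the linear Boltzmann equation. They approximated \(\alpha\) near \(s=0\),
and they argued that counts far below the mean follow a Poisson law whose
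rate is that of a particle at rest. Hern\'andez Ru\'iz \cite{Hernandez2026}
showed that their approximate cumulants cannot be those of a positive Hawkes
process, and proposed latent states or inhibition as alternatives. That paper
proves that the counting operator has an isolated dominant eigenvalue near
\(s=0\) for irreducible finite-state chains, and for bounded rates with a
minorization condition. It leaves the spectral problem for hard spheres open.

We study the hard-sphere operator for all \(z>0\), without a closure
approximation. For \(d\geq3\), the isolated dominant eigenvalue exists exactly
when
\[
 z>z_c=\frac{d-2}{8d}.
\]
In three dimensions, \(z_c=1/24\). Below this value \(\alpha\) is constant.
The trajectories selected by the weight \(z^{\cN(t)}\) then have a number of
collisions of order \(\log t\), and a speed of order \(t^{-1/2}\) in the
middle of the window. We call this regime frozen. We find the long-time
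behavior of \(\bE z^{\cN(t)}\) below, at and above \(z_c\), and the form of
the singularity. In the probability of a fixed number of collisions, the
predicted powers of \(t\) are replaced by powers of \(\log t\).

A balance at small velocity explains the transition. The collision rate
exceeds its minimum by a multiple of \(|v|^2\). The transition rate density
is proportional to \(|v-v'|^{2-d}\) there, as is the Green function of the
Laplacian. The two terms scale in the same way, so their competition is
decided by a constant, as in Hardy's inequality. Our proof has two main steps.
We first show that this local constant is the threshold for the whole
collision operator. We then follow the resolvent from very small energies up
to the thermal energy.

Several ingredients have precedents in neutron thermalization. In three
dimensions, the reduction of the equal-mass kernel to a second-order
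differential equation goes back at least to Wigner and Wilkins
\cite{WignerWilkins1944}. At \(z=1\), its eigenvalues accumulate at the
minimal collision rate \cite{CorngoldMichaelWollman1963,KuscerCorngold1965}.
Corngold \cite{Corngold1964} showed that discrete decay constants can
disappear when losses are large. For inverse-square potentials, the decay
exponent of the heat equation varies with the coupling
\cite{VazquezZuazua2000}, and the merging of two exponents produces
Berezinskii--Kosterlitz--Thouless scaling \cite{Kaplan2009}. Dynamical phase
transitions are known for a single Brownian particle
\cite{NyawoTouchette2016}. They also occur in the total collision count of
Kac's model \cite{Basile2025}, which is a collective observable of many
particles. Finally, the counting equation with \(z<1\) has been derived for a
Rayleigh gas in which a fraction \(1-z\) of the obstacles absorb the tagged
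particle \cite{NotaWinterLods2019}. In that model, \(\bE z^{\cN(t)}\) is the
limiting survival probability for a Maxwellian initial velocity.

Section~\ref{sec:model} defines the count and relates it to Newtonian
dynamics. Section~\ref{sec:results} states the results and compares them with
the Poisson prediction. The threshold is identified in
Sec.~\ref{sec:reduction}, and the asymptotic formulas are proved in
Secs.~\ref{sec:resolvent}--\ref{sec:few}. Section~\ref{sec:models} applies
them to reference models, and Sec.~\ref{sec:conclusion} concludes.

\section{Collision counts and the linear Boltzmann process}\label{sec:model}

\subsection{The kinetic count}

Let \(d\geq2\). Velocities are measured in thermal units. The unit of time is
the mean time for which a particle at rest waits for a collision.

\begin{definition}[Linear Boltzmann count]\label{def:count}
Let \(\hat n\) be uniform on \(\mathbb S^{d-1}\), and let \(b\) be an
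independent standard Gaussian variable. Put
\begin{equation}\label{eq:gain}
 Kf(v)=\sqrt{\frac\pi2}\;\bE\Big[|v\cdot\hat n-b|\,
 f\big(v+(b-v\cdot\hat n)\hat n\big)\Big],\qquad r=K1.
\end{equation}
The velocity \(v(t)\) is the jump process with generator \(K-r\) and standard
Gaussian initial law. We write \(\cN(t)\) for its number of jumps in
\((0,t]\).
\end{definition}

Here \(b\) is the normal velocity of the collision partner. The operator
\(K\) is symmetric for the Gaussian law, so the process is stationary and
reversible. One has \(r(0)=1\), and the mean collision frequency is
\(\omega=\sqrt2\). In other units, \(t\) is replaced by \(\omega t/\sqrt2\).
The operator \(e^sK-r\) is the tilted linear Boltzmann operator of
\cite{Visco2008,Hernandez2026}.

\subsection{Hard-sphere dynamics}

Consider \(N\) identical spheres of diameter \(a\) in the unit torus
\(\bT^d\), with elastic collisions. Their initial law is the Gibbs measure:
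the centers are uniform subject to exclusion, and the velocities are
independent and Maxwellian. Let \(q_1(t)\) be the position of the first
particle and \(C_1(t)\) its number of collisions in \((0,t]\). In the
Boltzmann--Grad limit, \(N\to\infty\) with \(Na^{d-1}\) fixed.

We use one known fact about this system. For any fixed \(t_1,\ldots,t_m\), the
law of \((q_1(t_1),\ldots,q_1(t_m))\) converges weakly to the law of the
positions of a particle with uniform initial position and the velocity
process of Definition~\ref{def:count}. This is due to
\cite{vanBeijeren1980,LebowitzSpohn1982}. For the torus in any dimension
\(d\geq2\), see Theorem 2.2 of \cite{Bodineau2016} and its extension to
several times in Sec.~6.2 there. The fact is needed only for the next
proposition.

\begin{proposition}[Convergence of the count]\label{prop:newton}
For each fixed \(t\), the law of \(C_1(t)\) converges in total variation to
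that of \(\cN(t)\) in the Boltzmann--Grad limit.
\end{proposition}

\begin{proof}
Divide \([0,t]\) into \(m\) equal intervals. Let \(D_m\) count the intervals
\([t',t'']\) for which \(q_1(t')-2q_1((t'+t'')/2)+q_1(t'')\neq0\) in
\(\bT^d\). Each of them contains a collision, so \(D_m\leq C_1(t)\). The event
\(\{D_m\geq n\}\) is an open condition on finitely many positions. For the
limiting process, almost surely, \(D_m=\cN(t)\) for all large \(m\). Hence
\[
 \liminf_{N\to\infty}\bP\{C_1(t)\geq n\}\geq\bP\{\cN(t)\geq n\},
 \qquad n\geq1.
\]
The mean of \(C_1(t)\) is \(t\) times the flux of the Gibbs measure through the
contact surfaces of the first particle. The joint density of two centers is
at most \((1-CNa^d)^{-2}\), which tends to one. Therefore
\(\limsup\bE C_1(t)\leq\omega t=\bE\cN(t)\). Since the means are the sums over
\(n\) of the displayed probabilities, Fatou's lemma forces each probability to
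converge. For integer variables this gives convergence in total variation.
\end{proof}

\section{The freezing transition and the Poisson benchmark}\label{sec:results}

\subsection{Long-time law of the count}

For \(d\geq3\), define
\begin{equation}\label{eq:threshold}
 z_c=\frac{d-2}{8d},\qquad
 \delta(z)=\frac{d-2}2\sqrt{1-\frac z{z_c}}\quad(0\leq z\leq z_c).
\end{equation}
The symbol \(\sim\) means that the ratio tends to one.

\begin{theorem}[Freezing transition]\label{thm:main}
Let \(d\geq3\). For every \(z>0\) there is a constant \(C(z)\in(0,\infty)\)
such that, as \(t\to\infty\),
\begin{equation}\label{eq:three-regimes}
 \bE z^{\cN(t)}\sim C(z)\,e^{-t}\times
 \begin{cases}
 t^{-1-\delta(z)},&z<z_c,\\
 t^{-1}(\log t)^{-2},&z=z_c,\\
 e^{\Lambda(z)t},&z>z_c.
 \end{cases}
\end{equation}
The function \(\Lambda\) is positive and real analytic on \((z_c,\infty)\).
There is a constant \(c_d\in(0,\infty)\) such that
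\begin{equation}\label{eq:BKT}
 \Lambda(z)\sim c_d\exp\left\{-\frac{4\pi}{(d-2)\sqrt{z/z_c-1}}\right\},
 \qquad z\downarrow z_c.
\end{equation}
\end{theorem}

\begin{theorem}[A fixed number of collisions]\label{thm:few}
Let \(d\geq3\). For every fixed integer \(n\geq0\), as \(t\to\infty\),
\begin{equation}\label{eq:few}
 \bP\{\cN(t)=n\}\sim e^{-t}\left(\frac dt\right)^{d/2}
 \frac{(2d\log t)^n}{n!}.
\end{equation}
\end{theorem}

\begin{theorem}[Hard disks]\label{thm:disks}
Let \(d=2\). For every \(z>0\),
\(\bE z^{\cN(t)}\sim C(z)e^{\{\Lambda(z)-1\}t}\) with \(C(z)>0\). The function
\(\Lambda\) is positive and real analytic, and
\(\Lambda(z)\sim c\,e^{-1/(2z)}\) as \(z\downarrow0\), for some \(c>0\).
\end{theorem}

For \(d\geq3\), put \(\Lambda(z)=0\) when \(z\leq z_c\). Then
\(\alpha(s)=\Lambda(e^s)-1\) in every dimension.

\begin{corollary}[Large deviations]\label{cor:LDP}
For \(d\geq2\), the ratio \(\cN(t)/t\) satisfies a large deviation principle
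with speed \(t\) and rate function \(I(q)=\sup_s\{qs-\alpha(s)\}\). If
\(d\geq3\), then, as \(q\downarrow0\),
\begin{equation}\label{eq:rate}
 I(q)=1-q\log\frac{8d}{d-2}
 +\left\{\frac{16\pi^2}{(d-2)^2}+o(1)\right\}\frac q{(\log q)^2}.
\end{equation}
\end{corollary}

\begin{proof}
The function \(\alpha\) is finite and differentiable on \(\bR\). At
\(\log z_c\), this follows from \eqref{eq:BKT}. The G\"artner--Ellis theorem
\cite{DemboZeitouni1998} gives the principle. For \(d\geq3\) and \(q>0\),
\[
 I(q)=1+q\log z_c+\sup_{\eta\geq0}\{q\eta-\Lambda(z_ce^\eta)\}.
\]
Take \(\eta=16\pi^2\theta/\{(d-2)\log q\}^2\) with fixed \(\theta>0\). Then
\(\Lambda(z_ce^\eta)=q^{1/\sqrt\theta+o(1)}\). This is \(o(q\eta)\) if
\(\theta<1\), and it exceeds \(q\eta\) for small \(q\) if \(\theta>1\). In the
second case, the concave function in braces stays negative for all larger
\(\eta\). Letting \(\theta\) tend to one from both sides proves
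\eqref{eq:rate}.
\end{proof}

\begin{remark}[Order of limits]
By Proposition~\ref{prop:newton}, the statements about probabilities, and
those about \(\bE z^{\cN(t)}\) with \(z\leq1\), hold for the Newtonian count
\(C_1(t)\) when \(N\to\infty\) is taken first. This range contains the
transition. We make no claim about \(t\to\infty\) at fixed \(N\) or at fixed
positive packing fraction.
\end{remark}

\subsection{The Poisson prediction}

In our units, Eqs.~(38)--(40) of \cite{Visco2008} predict
\[
 \Lambda(z)=z+O(z^2),\qquad
 \bP\{\cN(t)=n\}\approx e^{-t}\frac{t^n}{n!},\qquad
 I(q)\approx1-q+q\log q
\]
for small \(z\), \(n\ll t\) and small \(q\), respectively. The first formula
fails in every dimension \(d\geq2\). For \(d\geq3\), Theorem~\ref{thm:few}
shows that the ratio of successive probabilities is of order \(\log t\), and
\eqref{eq:rate} shows that \(I\) has a finite slope at zero. The other two
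formulas therefore fail as well, although the rate \(I(0)=1\) is correct.

The prediction was obtained by perturbing a point mass at \(v=0\), regarded as
an eigenfunction at \(z=0\). That state lies at the edge of a continuous
spectrum, where eigenvalue perturbation theory does not apply. The Sonine
approximation of \cite{Visco2008} concerns \(z\) near one and is not affected.

\section{The energy reduction and a Hardy inequality}\label{sec:reduction}

\subsection{The kernel in the energy variable}

The operator \(K\) commutes with rotations, so we may restrict it to
functions of \(x=|v|^2/2\). Set
\[
 k=\frac d2,\qquad \sigma=\frac{d-2}4,\qquad
 p(x)=\frac{x^{k-1}}{\Gamma(k)},\qquad \mu(\dd x)=p(x)e^{-x}\dd x.
\]
Thus \(k=1+2\sigma\) and \(z_c=\sigma/(4k)\). The measure \(\mu\) is the
equilibrium law of the energy. Inner products and norms of functions refer to
\(L^2(\mu)\). The letters \(c\) and \(C\) denote positive constants that may
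change from line to line.

\begin{proposition}[Energy kernel]\label{prop:kernel}
Let \(H(x)=p(x)\,{}_1F_1(k-\frac12;k;x)\). Then
\begin{equation}\label{eq:kernel}
 Kf(x)=\frac1{p(x)}\int_0^\infty H(x\wedge y)e^{-y}f(y)\dd y,
 \qquad r(x)={}_1F_1(-\tfrac12;k;-x),
\end{equation}
and \((pr)'=e^{-x}H'\). The operator \(K\) is compact on \(L^2(\mu)\).
\end{proposition}

\begin{proof}
Separate the component of \(v\) along \(\hat n\) in \eqref{eq:gain}. For
\(\xi,\eta\geq0\), Gaussian integration gives
\[
 \langle e^{-\xi x},Ke^{-\eta x}\rangle
 =(1+\xi+\eta)^{1/2-k}\frac{\sqrt{2+\xi+\eta}}{(1+\xi)(1+\eta)}.
\]
For the kernel in \eqref{eq:kernel}, the same quantity equals
\(q\widehat H(q)/\{(1+\xi)(1+\eta)\}\), where \(q=2+\xi+\eta\) and
\(\widehat H\) is the Laplace transform of \(H\). Termwise integration gives
\(\widehat H(q)=q^{-1/2}(q-1)^{1/2-k}\). The two expressions agree, which
identifies the kernel. Taking \(\eta=0\) shows that \(pr\) has transform
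\(q^{-k}(1+1/q)^{1/2}\), and this gives \(r\). Differentiation of \(pK1\) gives
\((pr)'=e^{-x}H'\).

Kummer's transformation and Euler's integral \cite{DLMF} yield
\begin{equation}\label{eq:H-bound}
 H(x)=p(x)e^x\,{}_1F_1(\tfrac12;k;-x)\leq Cp(x)e^x(1+x)^{-1/2}.
\end{equation}
Since \(p\) is nondecreasing, \(K\) is unitarily equivalent to an operator on
\(L^2(\dd x)\) with kernel at most \(C(1+x\wedge y)^{-1/2}e^{-|x-y|/2}\). The
part with \(x\wedge y\leq R\) is Hilbert--Schmidt, and the rest has norm
\(O(R^{-1/2})\).
\end{proof}

Put \(V=r-1\). Euler's integral shows that
\(V'(x)={}_1F_1(\frac12;k+1;-x)/(2k)\) is positive and decreasing. Kummer's
equation \(xr''+(k+x)r'=r/2\) then gives \((k+x)r'\geq r/2\), so
\(r^2\geq1+x/k\). Consequently
\begin{equation}\label{eq:V}
 0\leq\frac x{2k}-V\leq\frac{V^2}2\leq\frac{xV}{4k},
 \qquad V(x)\geq c\,(x\wedge1).
\end{equation}

Let \(u_n(t,x)=e^t\bP_x\{\cN(t)=n\}\), where the subscript \(x\) gives the
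initial energy. Conditioning on the first collision gives
\begin{equation}\label{eq:dyson}
 u_0(t)=e^{-tV},\qquad
 u_n(t)=\int_0^te^{-(t-s)V}Ku_{n-1}(s)\dd s.
\end{equation}
These are the terms of the Dyson series for the self-adjoint operator
\(A_z=V-zK\). Hence
\begin{equation}\label{eq:Z}
 u(t):=\sum_{n\geq0}z^nu_n(t)=e^{-tA_z}1,\qquad
 Z_t(z):=e^t\bE z^{\cN(t)}=\langle1,u(t)\rangle=\|u(t/2)\|^2.
\end{equation}
The identity \(A_11=-1\) confirms that the process is nonexplosive.

By compactness of \(K\), the essential spectrum of \(A_z\) is \([0,\infty)\).
From now on we define
\[
 \Lambda(z)=-\inf\operatorname{spec}A_z\geq0.
\]
This function is Lipschitz. If \(\Lambda(z)>0\), then \(-\Lambda(z)\) is an
isolated eigenvalue. The semigroup improves positivity, so the eigenvalue is
simple and has a positive normalized eigenfunction \(\varphi_z\). It depends
analytically on \(z\) \cite{ReedSimon1978}, and the spectral theorem gives
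\begin{equation}\label{eq:active}
 Z_t(z)\sim\langle1,\varphi_z\rangle^2e^{\Lambda(z)t}
 \qquad\text{whenever }\Lambda(z)>0.
\end{equation}

\subsection{The sharp threshold}

We assume \(d\geq3\) until Sec.~\ref{sec:disks}. Then \(H(0)=0\), and Fubini's
theorem turns \eqref{eq:kernel} into
\begin{equation}\label{eq:factor}
 Kf(x)=\frac1{p(x)}\int_0^x(pr)'(y)Jf(y)\dd y,\qquad
 Jf(x):=\int_x^\infty e^{x-y}f(y)\dd y.
\end{equation}
Since \(r\) is increasing, integration by parts gives
\begin{equation}\label{eq:power}
 \frac1{p(x)}\int_0^x(pr)'(y)y^{-\sigma}\dd y
 =r(x)x^{-\sigma}+\sigma x^{-2\sigma}\int_0^xr(y)y^{\sigma-1}\dd y
 \leq2r(x)x^{-\sigma}.
\end{equation}

\begin{theorem}[Hardy inequality for the collision operator]\label{thm:hardy}
Let \(d\geq3\). For every \(f\) in the form domain of \(V\),
\begin{equation}\label{eq:hardy}
 \langle f,(V-z_cK)f\rangle\geq
 \frac58\int_0^\infty\frac{xV(x)}{x+\sigma}f(x)^2\mu(\dd x).
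\end{equation}
Moreover, \(\Lambda(z)>0\) if and only if \(z>z_c\).
\end{theorem}

\begin{proof}
Take \(h(x)=x^{-\sigma}+\sigma x^{-\sigma-1}\). Then \(Jh=x^{-\sigma}\), so
\eqref{eq:power} gives \(Kh\leq2rx^{-\sigma}\). By \eqref{eq:V} and
\(\sigma<k/2\),
\begin{equation}\label{eq:super}
 x^\sigma(V-z_cK)h
 \geq\left(1-\frac\sigma{2k}\right)V-\frac\sigma x\left(\frac x{2k}-V\right)
 \geq\left(1-\frac{3\sigma}{4k}\right)V\geq\frac58V.
\end{equation}
We now apply the Schur test. Integrating
\(2f(x)f(y)\leq f(x)^2h(y)/h(x)+f(y)^2h(x)/h(y)\) against the symmetric kernel
gives \(\langle f,Kf\rangle\leq\int f^2(Kh/h)\dd\mu\). This proves
\eqref{eq:hardy}. It follows that
\begin{equation}\label{eq:coercive}
 A_z\geq(1-z/z_c)V\geq0,\qquad0<z\leq z_c.
\end{equation}
For the converse, take \(f=x^{-1-\sigma}\mathbf1_{[\eta^2,\eta]}\) and let
\(\eta\downarrow0\). Since \(V\sim x/(2k)\) and \(H\sim p\) at zero,
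\[
 \langle f,A_zf\rangle=\frac{\log(1/\eta)}{\Gamma(k)}
 \left\{\frac1{2k}-\frac{2z}\sigma+o(1)\right\}.
\]
This is eventually negative when \(z>z_c\).
\end{proof}

Together with \eqref{eq:active}, this proves the third line of
\eqref{eq:three-regimes} and the analyticity of \(\Lambda\) above \(z_c\).

\section{The resolvent at small energies}\label{sec:resolvent}

\subsection{A differential system}

Let \(\lambda>0\) and \(\iota\in\{0,1\}\). Suppose that \(f\in L^2(\mu)\)
solves
\begin{equation}\label{eq:resolvent}
 (\lambda+V)f=\iota+zKf.
\end{equation}
Put \(g=zKf\), \(j=zJf\) and \(Y=(g,j)^\top\). Equation \eqref{eq:factor} gives
\((pg)'=(pr)'j\) and \(j'=j-zf\). Thus
\begin{equation}\label{eq:system}
 xY'=M_\lambda Y-\frac{\iota zx}{\lambda+V}\binom01,\qquad
 M_\lambda(x)=\begin{pmatrix}-2\sigma&2\sigma r+xr'\\[1mm]
 -zx/(\lambda+V)&x\end{pmatrix}.
\end{equation}
The origin is a regular singular point with exponents \(0\) and \(-2\sigma\).
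The Frobenius method gives a solution \(\phi_\lambda\) for \(\iota=0\) with
\(\phi_\lambda(0)=(1,1)^\top\), and a solution \(\chi_\lambda\) for
\(\iota=1\) with \(\chi_\lambda(0)=0\). Both are analytic at zero. A
homogeneous solution that is not a multiple of \(\phi_\lambda\) has first
component asymptotic to a nonzero multiple of \(x^{-2\sigma}\). However,
\(p(x)g(x)\to0\) as \(x\downarrow0\), by dominated convergence in
\eqref{eq:kernel}. Therefore
\begin{equation}\label{eq:decomposition}
 Y=g(0)\phi_\lambda+\iota\chi_\lambda.
\end{equation}
We denote the first component of \(\phi_\lambda\) by \(\phi_{\lambda,1}\).

For small \(\lambda\), put
\[
 \eps=2k\lambda,\qquad L=\log(1/\eps),\qquad
 \sigma_\pm=\sigma\big(1\pm\sqrt{1-z/z_c}\big).
\]
Then \(\sigma_+\sigma_-=4\sigma kz\), and \(\sigma_+-\sigma_-=\delta(z)\) for
\(z\leq z_c\). In the variable \(X=x/\eps\), the coefficients of
\eqref{eq:system} are jointly analytic in \((X,\eps,z)\) near every point with
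\(X\geq0\) and \(\eps=0\). Hence \(\phi_\lambda(\eps X)\) and
\(\chi_\lambda(\eps X)\) converge as \(\lambda\downarrow0\), locally uniformly
in \(X\geq0\) and in \(z\). The limit of \(\phi_\lambda(\eps X)\) has the form
\(\Phi=(F,F+XF'/(2\sigma))^\top\). With \(\vartheta=X\partial_X\), it satisfies
\[
 (1+X)\vartheta(\vartheta+2\sigma)F+4\sigma kzXF=0,\qquad F(0)=1.
\]
This is a hypergeometric equation, and
\begin{equation}\label{eq:F}
 F(X)={}_2F_1(\sigma_-,\sigma_+;k;-X).
\end{equation}
The connection formulas \cite[Sec.~15.8]{DLMF} give, as \(X\to\infty\),
\begin{equation}\label{eq:connection}
 F(X)\sim\frac{\Gamma(k)\Gamma(\delta)X^{-\sigma_-}}
 {\Gamma(\sigma_+)\Gamma(1+\sigma_+)}\quad(0<z<z_c),\qquad
 F(X)\sim\frac{\Gamma(k)X^{-\sigma}\log X}{\Gamma(\sigma)\Gamma(1+\sigma)}
 \quad(z=z_c).
\end{equation}
In both cases \(XF'\sim-\sigma_-F\).

Between the scales \(\eps\) and \(1\), the coefficients are nearly constant.
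By \eqref{eq:V}, uniformly for bounded \(z\),
\begin{equation}\label{eq:B}
 \|M_\lambda(x)-B\|\leq C\left(x+\frac\eps x\right)\quad(\eps\leq x\leq1),
 \qquad B=\begin{pmatrix}-2\sigma&2\sigma\\-2kz&0\end{pmatrix}.
\end{equation}
The eigenvalues of \(B\) are \(-\sigma_\pm\). The integral of the error against
\(\dd x/x\) is bounded independently of \(\lambda\).

Let \(\cT(x_2,x_1)\) be the transfer matrix of the homogeneous system from
\(x_1\) to \(x_2\). Fix \(0<z\leq z_c\) and \(0<\gamma<\sigma_-\). Variation of
constants and Gronwall's inequality give
\(\|\cT(x_2,x_1)\|\leq C(x_1/x_2)^\gamma\) for \(\eps\leq x_1\leq x_2\leq1\).
The source term in \eqref{eq:system} is uniformly bounded on \((0,1]\).
Together with the convergence on \([0,\eps]\), this gives
\begin{equation}\label{eq:bounds}
 |\phi_\lambda(x)|\leq C(1+x/\eps)^{-\gamma},\qquad
 |\chi_\lambda(x)|\leq C,\qquad0<x\leq1,
\end{equation}
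for all small \(\lambda\).

\subsection{Matching near the critical point}

For \(z\geq z_c\), put \(D=B+\sigma I\) and \(\kappa=\sigma\sqrt{z/z_c-1}\).
Then \(D^2=-\kappa^2I\), so
\begin{equation}\label{eq:rotation}
 X^B=X^{-\sigma}\left\{\cos(\kappa\log X)I
 +\frac{\sin(\kappa\log X)}\kappa D\right\}.
\end{equation}
The quotient is read as \(\log X\) when \(\kappa=0\). A subscript \(c\) will
indicate the value at \(z_c\).

\begin{proposition}[Factorization]\label{prop:factorization}
For \(z_c\leq z\leq2z_c\), small \(\lambda\) and \(\eps\leq x\leq1\), one can
write
\begin{equation}\label{eq:factorization}
 \phi_\lambda(x)=U_\lambda(x)(x/\eps)^Bw_\lambda(x),
 \qquad\|U_\lambda(x)-I\|\leq Cx^{1/2}.
\end{equation}
As \((z,\lambda)\to(z_c,0)\), the following limits hold.
\begin{enumerate}
\item If \(x/\eps\to\infty\), then \(w_\lambda(x)\) tends to a fixed vector
\(w\). The first component of \(D_cw\) is positive.
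\item For fixed \(x\), \(U_\lambda(x)\) tends to a matrix \(U(x)\). The function
\[
 \phi_0(x)=x^{-\sigma}U(x)D_cw
\]
is a nonzero solution of the homogeneous system with
\((z,\lambda)=(z_c,0)\).
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:rotation}, \(\|X^{\pm D}\|\leq C(1+|\log X|)\), uniformly in
\(z\).

For \(x\leq\sqrt\eps\), set \(U_\lambda=I\) and
\(w_\lambda(x)=X^{-B}\phi_\lambda(x)\), where \(X=x/\eps\). Then
\[
 xw_\lambda'=X^{-D}(M_\lambda-B)X^Dw_\lambda,
\]
and the coefficient is \(O\{X^{-1}(1+\log X)^2\}\). Extend \(w_\lambda\) as a
constant for \(x\geq\sqrt\eps\). Gronwall's inequality gives
\(|w_\lambda(x)-w_\lambda(\eps R)|\leq CR^{-1/2}\) for \(R\geq1\) and
\(x\geq\eps R\). For fixed \(R\), the vector \(w_\lambda(\eps R)\) tends to
\(R^{-B_c}\Phi_c(R)\). These vectors therefore have a limit \(w\), with error
\(O(R^{-1/2})\), and \(w_\lambda(x)\to w\) when \(x/\eps\to\infty\). In
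particular,
\[
 R^\sigma\Phi_c(R)=w+(\log R)D_cw+o(1).
\]
Comparison with \eqref{eq:connection} gives the sign in the first assertion.

For \(x\geq\sqrt\eps\), set
\(U_\lambda(x)=\cT(x,\sqrt\eps)(x/\sqrt\eps)^{-B}\), so that the identity in
\eqref{eq:factorization} holds. The matrix
\(\widetilde U=x^{-D}U_\lambda x^D\) satisfies
\[
 x\widetilde U'=x^{-D}(M_\lambda-B)x^D\widetilde U,\qquad
 \widetilde U(\sqrt\eps)=I.
\]
This coefficient is \(O\{x(1+|\log x|)^2\}\), which proves the bound on
\(U_\lambda-I\). It also converges pointwise. Dominated convergence in the
iterated integral series gives \(U_\lambda\to U\), and \(U(x)x^{B_c}\) solves
the limiting system. Since \(D_c^2=0\), applying this matrix to \(D_cw\) gives
\(\phi_0\).
\end{proof}

\subsection{The amplitude at zero energy}

For \(0<z\leq z_c\), define
\[
 f_\lambda(x)=\int_0^\infty e^{-\lambda t}u(t,x)\dd t,\qquad
 g_\lambda=zKf_\lambda.
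\]
When \(\lambda>0\), the function \(f_\lambda=(\lambda+A_z)^{-1}1\) solves
\eqref{eq:resolvent} with \(\iota=1\). As \(\lambda\downarrow0\), the functions
\(f_\lambda\) and \(g_\lambda\) increase to \(f_0\) and \(g_0\). By
\eqref{eq:dyson},
\begin{equation}\label{eq:potential}
 f_0=\sum_{n\geq0}S^n(1/V),\qquad S=zV^{-1}K.
\end{equation}

\begin{proposition}[Resolvent asymptotics]\label{prop:amplitude}
Let \(0<z\leq z_c\). Then \(f_0\) is finite on \((0,\infty)\), and
\(x^{\sigma_-}g_0(x)\) has a finite positive limit as \(x\downarrow0\). There is
\(a_z>0\) such that, as \(\lambda\downarrow0\),
\begin{equation}\label{eq:amplitude}
 g_\lambda(0)\sim
 \begin{cases}a_z\lambda^{-\sigma_-},&z<z_c,\\
 a_z\lambda^{-\sigma}/L,&z=z_c.\end{cases}
\end{equation}
Moreover, \(g_\lambda(\eps X)/g_\lambda(0)\to F(X)\), locally uniformly in
\(X\geq0\).
\end{proposition}

\begin{proof}
By \eqref{eq:super}, the function \(\zeta=(V-zK)h\) is positive. Iterating
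\(h=\zeta/V+Sh\) gives \(\sum_nS^n(\zeta/V)\leq h\). Symmetry of \(K\) and
Tonelli's theorem now give
\[
 \int\zeta f_0\dd\mu=\int\sum_nS^n(\zeta/V)\dd\mu\leq\int h\dd\mu<\infty.
\]
Thus \(f_0\) and \(g_0=Vf_0-1\) are finite almost everywhere. For fixed
\(x,x'>0\), the ratio \(H(x\wedge y)/H(x'\wedge y)\) is bounded in \(y\), so
they are finite everywhere. Since \(f_0\geq1/V\) and \(H\geq p\), we also have
\(g_0(x)\geq c\log(1/x)\) for \(x<1\).

Put \(\rho_\lambda=\eps^{\sigma_-}\) if \(z<z_c\), and
\(\rho_\lambda=\eps^\sigma L\) if \(z=z_c\). We claim that, for some
\(c_*>0\),
\begin{equation}\label{eq:matching}
 \lim_{x\downarrow0}\limsup_{\lambda\downarrow0}
 \left|x^{\sigma_-}\phi_{\lambda,1}(x)/\rho_\lambda-c_*\right|=0.
\end{equation}
At \(z_c\), Proposition~\ref{prop:factorization} gives
\(\phi_\lambda(x)/\rho_\lambda\to\phi_0(x)\), which proves the claim. For
\(z<z_c\), the matrices \(X^{\sigma_-}X^B\) are bounded for \(X\geq1\).
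Gronwall's inequality and \eqref{eq:B} give
\[
 (x_2/x_1)^{\sigma_-}\left\|\cT(x_2,x_1)-(x_2/x_1)^B\right\|
 \leq C(x_2+\eps/x_1).
\]
Use this with \(x_1=\eps/x\) and \(x_2=x\). As \(\lambda\downarrow0\), the vector
\(x^{-\sigma_-}\phi_\lambda(x_1)\) tends to \(x^{-\sigma_-}\Phi(1/x)\). By
\eqref{eq:connection}, the latter tends as \(x\downarrow0\) to
\(c_*(1,1-\sigma_-/(2\sigma))^\top\) with \(c_*>0\). This is an eigenvector of
\(B\) for \(-\sigma_-\), so \eqref{eq:matching} follows.

Equations \eqref{eq:decomposition} and \eqref{eq:bounds} give
\(g_\lambda(x)=g_\lambda(0)\phi_{\lambda,1}(x)+O(1)\). Let
\(\lambda\downarrow0\) with \(x\) small and fixed. Because \(g_0(x)\to\infty\) at
zero, both the lower and the upper limit of \(\rho_\lambda g_\lambda(0)\) have
the form
\[
 c_*^{-1}x^{\sigma_-}g_0(x)\{1+o(1)\},\qquad x\downarrow0.
\]
These two limits do not depend on \(x\). They are therefore finite, positive
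and equal, and \(x^{\sigma_-}g_0(x)\) converges. This proves
\eqref{eq:amplitude}. The last assertion follows from
\eqref{eq:decomposition} and \(g_\lambda(0)\to\infty\).
\end{proof}

\section{Asymptotics of the three regimes}\label{sec:regimes}

This section completes the proof of Theorem~\ref{thm:main}.

\subsection{The frozen regime}

Let \(0<z<z_c\). Fix \(\xi>0\), put \(x=2k\xi/T\), and let \(T\to\infty\). For
every \(\ell>0\), Proposition~\ref{prop:amplitude} gives
\[
 \int_0^\infty e^{-\ell\tau}T^{-\sigma_-}u(T\tau,x)\dd\tau
 =T^{-1-\sigma_-}f_{\ell/T}(x)
 \longrightarrow\frac{a_z\ell^{-\sigma_-}F(\xi/\ell)}{\ell+\xi}.
\]
By Euler's transformation, the limit is
\(a_z\ell^{-1-\sigma_-}{}_2F_1(1+\sigma_+,1+\sigma_-;k;-\xi/\ell)\). This is the
Laplace transform of \(\tau^{\sigma_-}G(\xi\tau)\), where
\[
 G(\xi)=\frac{a_z}{\Gamma(1+\sigma_-)}\,{}_1F_1(1+\sigma_+;k;-\xi).
\]
The continuity theorem for Laplace transforms \cite[Ch.~XIII]{Feller1971}
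gives convergence of the integrals over bounded intervals of \(\tau\). By
\eqref{eq:dyson}, \(e^{tV(x)}u(t,x)\) is nondecreasing in \(t\), and here
\(TV(x)\to\xi\). Averaging over short intervals on either side of \(\tau=1\)
therefore gives
\begin{equation}\label{eq:profile}
 T^{-\sigma_-}u(T,2k\xi/T)\longrightarrow G(\xi).
\end{equation}
The same monotonicity shows that
\(f_\lambda\geq e^{-\lambda T}u(T)/(\lambda+V)\), and hence
\(u(T)\leq e(1+g_{1/T})\). The left side of \eqref{eq:profile} is thus bounded
for bounded \(\xi\) and large \(T\). Since \(k-2\sigma_-=1+\delta\), for every
\(R>0\) we obtain
\[
 T^{1+\delta}\int_0^{2kR/T}u(T,x)^2\mu(\dd x)
 \longrightarrow E(R):=(2k)^k\int_0^Rp(\xi)G(\xi)^2\dd\xi.
\]

The Hardy inequality controls the remaining energies. For large \(T\), one has
\(V\geq cR/T\) on \(x\geq2kR/T\). By \eqref{eq:coercive} and the spectral
theorem,
\[
 \int_{2kR/T}^\infty u(T,x)^2\mu(\dd x)
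 \leq\frac{CT}R\langle u(T),A_zu(T)\rangle
 \leq\frac CR\|u(T/2)\|^2.
\]
The function \(Q(T)=T^{1+\delta}\|u(T)\|^2\) therefore satisfies
\[
 E(R)+o(1)\leq Q(T)\leq E(R)+o(1)+\frac CRQ(T/2),
\]
with \(C\) independent of \(R\). Choosing \(R>2C\) and iterating shows that
\(Q\) is bounded. Letting first \(T\) and then \(R\) tend to infinity gives
\(Q(T)\to E(\infty)\in(0,\infty)\). By \eqref{eq:Z}, this proves the first line
of \eqref{eq:three-regimes}.

\begin{corollary}[Frozen trajectories]\label{cor:frozen}
Let \(d\geq3\) and \(0<z<z_c\). Weight the trajectories on \([0,t]\) by
\(z^{\cN(t)}/\bE z^{\cN(t)}\). As \(t\to\infty\),
\[
 \frac{\cN(t)}{\log t}\longrightarrow\frac{2dz}{\sqrt{1-z/z_c}}
 \quad\text{in probability}.
\]
The variable \(t|v(t/2)|^2/(4d)\) converges in law, and its limiting density is
proportional to \(\xi^{k-1}\,{}_1F_1(1+\sigma_+;k;-\xi)^2\).
\end{corollary}

\begin{proof}
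For small real \(\theta\), the weighted mean of \(e^{\theta\cN(t)}\) is
\(t^{\delta(z)-\delta(ze^\theta)+o(1)}\). Chernoff's inequality gives the limit
\(-z\delta'(z)\). The weighted law of the energy at time \(t/2\) is
\(u(t/2,x)^2\mu(\dd x)/Z_t(z)\). The second claim follows from
\eqref{eq:profile}, the limit of \(Q\), and Scheff\'e's lemma.
\end{proof}

\subsection{The critical point}

Let \(z=z_c\). The spectral theorem gives
\[
 \int_0^\infty te^{-\lambda t}Z_t(z_c)\dd t=\|f_\lambda\|^2.
\]
On \((0,1]\), we have
\(f_\lambda=\{g_\lambda(0)\phi_{\lambda,1}+O(1)\}/(\lambda+V)\). Since
\(2\sigma\geq1/2\), the part coming from the \(O(1)\) term has squared norm
\(O(\lambda^{-1/2})\). For the other part, substitute \(x=\eps X\) and use
\eqref{eq:bounds} with \(\gamma>\sigma-1/2\). By dominated convergence, its
squared norm is asymptotic to
\[
 g_\lambda(0)^2\frac{\eps^k}{\lambda^2}
 \int_0^\infty\frac{p(X)F(X)^2}{(1+X)^2}\dd X\sim\frac c{\lambda L^2}.
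\]
On \((1,\infty)\), the remainder in \eqref{eq:hardy} gives
\[
 \int_1^\infty f_\lambda^2\dd\mu
 \leq C\langle f_\lambda,(\lambda+A_{z_c})f_\lambda\rangle
 =C\langle f_\lambda,1\rangle\leq C\|f_\lambda\|.
\]
This is negligible relative to \(\|f_\lambda\|^2\), which diverges. Thus
\(\|f_\lambda\|^2\sim c/(\lambda L^2)\). Karamata's theorem
\cite[Ch.~XIII]{Feller1971} yields
\[
 \int_0^TtZ_t(z_c)\dd t\sim cT(\log T)^{-2}.
\]
Because \(A_{z_c}\geq0\), the function \(Z_t(z_c)\) is nonincreasing. Compare
\(Z_T(z_c)\) with the integrals over \([(1-\theta)T,T]\) and
\([T,(1+\theta)T]\), and let \(\theta\downarrow0\). This gives
\(Z_T(z_c)\sim cT^{-1}(\log T)^{-2}\), the second line of
\eqref{eq:three-regimes}.

\subsection{The essential singularity}

We first replace the equation on \((1,\infty)\) by a boundary condition at
\(x=1\). For \(x>1\), Eq.~\eqref{eq:kernel} gives
\begin{equation}\label{eq:exterior}
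\begin{gathered}
 Kf(x)=K^{\rm e}f(x)+x^{-2\sigma}Kf(1),\\
 K^{\rm e}f(x):=\frac1{p(x)}\int_1^\infty\{H(x\wedge y)-H(1)\}e^{-y}f(y)\dd y.
\end{gathered}
\end{equation}
The kernel of \(K^{\rm e}\) lies between zero and that of \(K\). By
\eqref{eq:hardy}, \(V-z_cK^{\rm e}\geq c>0\) on \(L^2((1,\infty),\mu)\). Hence
\(\cR=(\lambda+V-zK^{\rm e})^{-1}\) exists and is norm continuous for
\((z,\lambda)\) near \((z_c,0)\). It preserves positivity, since it is the time
integral of a positive semigroup. A solution of \eqref{eq:resolvent} satisfies
\begin{equation}\label{eq:outer}
 f=\cR\{\iota+g(1)x^{-2\sigma}\}\quad\text{on }(1,\infty).
\end{equation}
When \(\iota=0\), it follows that \(\beta(Y(1))=0\), where
\[
 \beta(g,j)=j-z\,(J\cR x^{-2\sigma})(1)\,g.
\]
This linear functional on \(\bR^2\) depends continuously on \((z,\lambda)\).
Write \(\beta_0\) and \(\cR_0\) for the values at \((z_c,0)\).

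\begin{proposition}[Absence of a critical resonance]\label{prop:resonance}
One has \(\beta_0(\phi_0(1))\neq0\).
\end{proposition}

\begin{proof}
Suppose otherwise, and write \(\phi_0=(\hat g,\hat\jmath)^\top\). Define
\(\psi=\hat g/V\) on \((0,1]\) and \(\psi=\hat g(1)\cR_0x^{-2\sigma}\) on
\((1,\infty)\). The assumption says that \(z_cJ\psi(1)=\hat\jmath(1)\). The
second row of \eqref{eq:system} then gives \(z_cJ\psi=\hat\jmath\) on \((0,1]\).
Since \(\hat g=O(x^{-\sigma})\), the product \(p\hat g\) vanishes at zero. The
first row and \eqref{eq:factor} give \(\hat g=z_cK\psi\) on \((0,1]\). Together
with \eqref{eq:exterior}, this proves \(\psi=S\psi\) on \((0,\infty)\), with
\(z=z_c\) in \eqref{eq:potential}.

We next compare \(\psi\) with \(f_0\). On \((0,1]\),
Proposition~\ref{prop:amplitude} gives \(f_0\geq cx^{-1-\sigma}\). On
\((1,\infty)\), letting \(\lambda\downarrow0\) in \eqref{eq:outer} gives
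\(f_0\geq g_0(1)\cR_0x^{-2\sigma}\). Hence \(|\psi|\leq Cf_0\), and
\[
 |\psi|\leq S^n|\psi|\leq CS^nf_0.
\]
The function \(S^nf_0\) is a tail of the convergent series
\eqref{eq:potential}. Thus \(\psi=0\). This contradicts
\(\hat g(x)\sim c\,x^{-\sigma}\) at zero.
\end{proof}

Now let \(z\downarrow z_c\) and take \(\lambda=\Lambda(z)\), which is positive
and tends to zero. The eigenfunction \(\varphi_z\) solves \eqref{eq:resolvent}
with \(\iota=0\). It is positive, so \eqref{eq:decomposition} gives \(g(0)>0\)
and \(\phi_{\lambda,1}>0\). Insert \eqref{eq:factorization} and
\eqref{eq:rotation} into \(\beta(\phi_\lambda(1))=0\). The result is
\[
 \cos(\kappa L)\,\beta\{U_\lambda(1)w_\lambda(1)\}
 +\frac{\sin(\kappa L)}\kappa\,\beta\{U_\lambda(1)Dw_\lambda(1)\}=0.
\]
Both values of \(\beta\) converge. The second has a nonzero limit by
Proposition~\ref{prop:resonance}. Therefore \(\kappa^{-1}\tan(\kappa L)\) tends
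to a finite number \(b_*\), and
\[
 L=\frac{m\pi}\kappa+b_*+o(1)
\]
for an integer \(m=m(z)\). Since \(L\to\infty\), eventually \(m\geq1\).

Suppose that \(m\geq2\) along a sequence, and take
\(x=\eps e^{3\pi/(2\kappa)}\). Then \(x\to0\) and \(x/\eps\to\infty\).
Proposition~\ref{prop:factorization} gives
\[
 \kappa(x/\eps)^\sigma\phi_\lambda(x)
 =-U_\lambda(x)Dw_\lambda(x)\longrightarrow-D_cw.
\]
The first component of the limit is negative, which contradicts
\(\phi_{\lambda,1}>0\). Thus \(m=1\) near \(z_c\), and
\(2k\Lambda(z)=e^{-L}\sim e^{-b_*}e^{-\pi/\kappa}\). This is \eqref{eq:BKT}, and
Theorem~\ref{thm:main} is proved.

\section{Fixed collision numbers and the planar gas}\label{sec:few}

\subsection{A fixed number of collisions}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Put \(\bar x=x\wedge1\) and \(W_t(x)=(1+t\bar x)^{-1-\sigma}\). We prove by
induction on \(n\) that
\begin{equation}\label{eq:induction}
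 u_n(t,x)\leq C_n\log^n(2+t)W_t(x),\qquad
 \lim_{t\to\infty}\frac{u_n(t,2k\xi/t)}{(2k\log t)^n}=\frac{e^{-\xi}}{n!}
 \quad(\xi>0).
\end{equation}
For \(n=0\), both statements follow from \eqref{eq:V}.

Direct integration gives \(JW_s(y)\leq C(1+s)^{-1}(1+s\bar y)^{-\sigma}\). For
\(y\leq x\), one has
\((1+s\bar y)^{-\sigma}\leq(x/y)^\sigma(1+s\bar x)^{-\sigma}\). Equations
\eqref{eq:factor} and \eqref{eq:power} therefore give
\begin{equation}\label{eq:KW}
 KW_s(x)\leq\frac{Cr(x)}{1+s}(1+s\bar x)^{-\sigma}.
\end{equation}
Consider \(\int_0^te^{-(t-s)V}KW_s\dd s\). The part with \(s\geq t/2\) is at
most \(CW_t\), because \(r\min\{t,1/V\}\leq C(1+t)/(1+t\bar x)\). The part with
\(s\leq t/2\) is at most \(Ce^{-ctx}\log(2+t)\) for \(x\leq1\), and at most
\(C(r/V)e^{-tV/2}\leq Ce^{-ct}\) for \(x>1\). The whole integral is thus at most
\(C\log(2+t)W_t\). By \eqref{eq:dyson}, this proves the inductive step for the
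bound.

For the limit, put \(x=2k\xi/t\) and first restrict \eqref{eq:dyson} to
\(\log t\leq s\leq t/\log t\). Uniformly in this range, \(s\to\infty\),
\(sx\to0\) and \(e^{-(t-s)V(x)}\to e^{-\xi}\). In the integral
\eqref{eq:kernel} for \(Ku_{n-1}(s,x)\), substitute \(y=2k\eta/s\). The factor
\(H(x\wedge y)/p(x)\) is bounded, and it tends to one for each \(\eta>0\). The
region \(y>1\) contributes \(O(s^{-1-\sigma}\log^{n-1}s)\). On \(y\leq1\), the
induction hypothesis permits dominated convergence. We obtain, uniformly in
the stated range,
\[
 Ku_{n-1}(s,x)\sim\frac{2k}s\,\frac{(2k\log s)^{n-1}}{(n-1)!}.
\]
Integration in \(s\) gives the claimed leading term. By \eqref{eq:KW}, the
omitted values of \(s\) contribute \(O(\log^{n-1}t\,\log\log t)\). This proves
\eqref{eq:induction}.

Comparing coefficients of \(z^n\) in \eqref{eq:Z}, with \(T=t/2\), gives
\[
 e^t\bP\{\cN(t)=n\}=\sum_{m=0}^n\langle u_m(T),u_{n-m}(T)\rangle.
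\]
The region \(x>1\) contributes \(O(T^{-1-k}\log^nT)\). On \(x\leq1\), substitute
\(x=2k\xi/T\). The function \(\xi^{2\sigma}(1+\xi)^{-2-2\sigma}\) is integrable,
so \eqref{eq:induction} shows that the sum is asymptotic to
\[
 \left(\frac{2k}T\right)^k(2k\log T)^n\frac{2^n}{n!}
 \int_0^\infty p(\xi)e^{-2\xi}\dd\xi
 =\left(\frac{2k}t\right)^k\frac{(4k\log T)^n}{n!}.
\]
Since \(2k=d\) and \(\log T\sim\log t\), this is \eqref{eq:few}.
\end{proof}

\subsection{Hard disks}\label{sec:disks}

\begin{proof}[Proof of Theorem~\ref{thm:disks}]
For \(d=2\), one has \(p=1\), \(H\geq1\), and \(H(x)=1+O(x)\) at zero. Let
\(m_\lambda(\dd x)=e^{-x}\dd x/(\lambda+V)\). By \eqref{eq:V}, its total mass is
\[
 |m_\lambda|=2\log(1/\lambda)+c_0+o(1),\qquad\lambda\downarrow0,
\]
for a real constant \(c_0\). Let \(\theta(\lambda)\) be the largest eigenvalue of
the kernel \(H(x\wedge y)\) on \(L^2(m_\lambda)\). Substituting
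\(f=g/(\lambda+V)\) in the quadratic form of \(\lambda+A_z\) shows that
\(\Lambda(z)>\lambda\) if and only if \(z\theta(\lambda)>1\).

A constant test function and the Hilbert--Schmidt norm give
\[
 |m_\lambda|^2\leq\theta(\lambda)^2\leq|m_\lambda|^2
 +\iint\{H(x\wedge y)^2-1\}\,m_0(\dd x)m_0(\dd y).
\]
The double integral is finite. Indeed, after integration over the larger
variable, its integrand is \(O\{\log(1/x)\}\) near zero, and it is \(O(x^{-2})\)
at infinity by \eqref{eq:H-bound} and \(r^2\geq1+x\). Hence
\(\theta(\lambda)=|m_\lambda|+o(1)\to\infty\), and \(\Lambda(z)>0\) for every
\(z>0\). Equation \eqref{eq:active} and the analyticity stated before it now
apply. Continuity of \(\theta\) gives \(z\theta(\Lambda(z))=1\). As
\(z\downarrow0\), we have \(\Lambda(z)\to0\), and so
\(1/z=2\log\{1/\Lambda(z)\}+c_0+o(1)\).
\end{proof}

\section{Consequences for latent state and signed models}\label{sec:models}

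A model with two latent states can reproduce the ordering of the approximate
second and third cumulants \cite{Hernandez2026}. That paper also considers
Hawkes intensities with inhibition, clipped at zero. Our results limit how
much of the collision law two such classes can reproduce.

\begin{corollary}[Restrictions on reference models]\label{cor:models}
Let \(d\geq3\).
\begin{enumerate}
\item Count any chosen transitions of an irreducible Markov jump process with
finitely many states, allowing events that leave the state unchanged. Its
scaled cumulant generating function cannot equal \(\alpha\) on a neighborhood
of \(s=0\).
\item Let \(N_{\rm H}\) be a stationary scalar point process with intensity
\[
 \left[\nu+\int_{(-\infty,t)}h_{\rm H}(t-s)N_{\rm H}(\dd s)\right]_+,
\]
where \(\nu>0\), \(\int|h_{\rm H}|<1\), and \(h_{\rm H}\geq0\) beyond some finite
lag \(t_0\). For every sufficiently large \(t\), the laws of \(N_{\rm H}(0,t]\)
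and \(\cN(t)\) differ.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, the function is a simple Perron eigenvalue and is analytic
on \(\bR\). Agreement near zero would extend to \((\log z_c,\infty)\). By
\eqref{eq:BKT}, the function would differ from \(-1\) by less than every power of
\(s-\log z_c\) as \(s\downarrow\log z_c\). It would then be identically \(-1\),
although it vanishes at zero.

In the second case, condition on the past at time zero. Let \(\Theta\) be the
integral of the intensity over \((0,t]\) when no new event occurs. Then
\(\Theta\geq\nu(t-t_0)\), and the conditional probability of no event is
\(e^{-\Theta}\). One new event changes the integrated intensity by less than
one. The conditional probability of exactly one event is therefore at least
\(\Theta e^{-\Theta-1}\). Consequently
\[
 \frac{\bP\{N_{\rm H}(0,t]=1\}}{\bP\{N_{\rm H}(0,t]=0\}}
 \geq e^{-1}\nu(t-t_0).
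\]
For \(\cN(t)\), this ratio is asymptotic to \(2d\log t\) by
Theorem~\ref{thm:few}.
\end{proof}

The second statement concerns a scalar intensity. It does not cover the
tagged count of a clipped process with several pair labels.

\section{Conclusion}\label{sec:conclusion}

In the Boltzmann--Grad limit, the tagged collision count of an equilibrium
gas of identical hard spheres has a dynamical phase transition in every
dimension \(d\geq3\). The critical weight \((d-2)/(8d)\) is the sharp constant
in a Hardy inequality for the collision operator. Smaller weights select
trajectories with only logarithmically many collisions. At larger weights, an
isolated eigenvalue leaves the continuous spectrum with an essential
singularity. For hard disks, this eigenvalue exists at every positive weight.

The transition comes from speeds that tend to zero as the window grows. For
\(d\geq3\), an exact reference model must therefore go beyond an irreducible
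chain with finitely many states. We have not evaluated the amplitudes \(C(z)\)
and \(c_d\), and our results do not address the ordering of the second and
third cumulants. Whether the transition persists when the long-time limit is
taken at fixed positive density remains open.

\end{document}
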